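# STOCHASTIC APPROXIMATION OF AN IMPLICIT FUNCTION IN POLYNOMIAL TIME: THE OPTIMAL EXPONENT, IF LEARNING WITH ERRORS IS HARD

Claude

*Autonomous unpublished manuscript*

**Abstract.** At time $i$ a covariate $s_i$ is observed, a setting $x_i$ is chosen, and an output with mean $M(x_i,s_i)$ and bounded second moment is measured. The covariates are arbitrary. It is known only that $(x-f(s))M(x,s)\ge0$ and $|M(x,s)|\le|x-f(s)|^p$, where $p\ge0$ and $f$ is a linear combination, with bounded coefficients, of $k$ known bounded functions. The cost of $n$ steps is $\sum|M(x_i,s_i)|^q$, $q\ge1$, settings within $1/n$ of the root being free. Allowing factors polynomial in $k$, the minimax exponent of $n$ is $1/2$. We give a recursion, using $O(k^2)$ operations per step, which attains
$$\kappa=\frac12+\frac{\max\{0,\,1-p(q-1)\}}{2p+4}$$
up to logarithmic factors. If the learning with errors problem is hard, no polynomial-time procedure attains a smaller exponent, even with independent uniform covariates and a polynomial $f$. For $q=1$ the best polynomial-time exponent is then $3/4$ under the sign condition alone and $2/3$ under linear growth. The gap disappears if $M$ is nondecreasing in $x$.

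*Key words and phrases.* Stochastic approximation, process control, computational lower bounds, learning with errors.

## 1. Introduction.

Ruppert (1979, 1981) studied the control of a process whose expected output $M(x,s)$ depends on a setting $x$ and on a covariate $s$ which the experimenter sees but cannot change. For instance, $x$ may be a dose and $s$ a description of the patient. The target output is $0$, and it is reached at an unknown setting $f(s)=\beta'U(s)$, where $U$ is a known map into $R^k$. The basic hypothesis, inherited from Robbins and Monro (1951), is the sign condition
$$(x-f(s))M(x,s)\ge0.\tag{1.1}$$
Ruppert takes $x_i=\beta_i'U(s_i)$, observes $Y_i$, and puts
$$\beta_{i+1}=\beta_i-a_ih(s_i)Y_iDU(s_i).\tag{1.2}$$
For independent, identically distributed covariates and an $M$ with a nondegenerate derivative at the root, he found the limit law of $\beta_i$ and the best $h$ and $D$.

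Such results, like those of Lai and Robbins (1979) on cumulative cost, depend on the slope at the root. Here we ask how well the process can be controlled when (1.1) and an upper bound $|M(x,s)|\le|x-f(s)|^p$ are all that is known. The case $p=0$ is the bare sign condition, and $p=1$ is condition (3.18) of Ruppert (1981). A main attraction of stochastic approximation is that it is cheap, so we also ask whether anything is lost by insisting on a feasible amount of computation.

Something is lost, and under a standard complexity assumption the loss can be determined. The table gives the optimal exponent of $n$ in the expected value of $\sum_{i\le n}|M(x_i,s_i)|$. Settings within $1/n$ of the root are not charged, and factors polynomial in $k$ are ignored.

| Assumption on $M$ | All procedures | Polynomial time |
|---|---|---|
| (1.1) | $1/2$ | $3/4$ |
| (1.1) and linear growth | $1/2$ | $2/3$ |
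| (1.1) and nondecreasing in $x$ | $1/2$ | $1/2$ |

The lower bounds $3/4$ and $2/3$ assume the hardness of learning with errors (Regev, 2009). Everything else in the table is unconditional. Theorem 3.1 treats every growth exponent $p\ge0$ and every loss $|M|^q$, $q\ge1$. There is a gap exactly when $p(q-1)<1$. Ruppert's Lemmas 3.1 and 3.2 offer the sign condition and monotonicity as two routes to the same convergence condition. The table shows that they differ computationally.

For comparison, the usual argument applied to (1.2), with $h=1$, $D=I$ and $a_i=n^{-1/2}$, gives $E\sum(x_i-f(s_i))M(x_i,s_i)\le n^{1/2}$. This yields the exponent $3/4$ in the second row and nothing in the first. We know of no better earlier bounds for polynomial-time procedures under these assumptions.

The nearest recent work concerns contextual search, where the output is a comparison of $x_i$ with $f(s_i)$. Liu, Paes Leme and Schneider (2021) and Sakaue (2026) bound $\sum|x_i-f(s_i)|$ for noisy comparisons, the latter in polynomial time. In our terms they assume that $|M|$ is bounded away from zero. Paes Leme, Podimata and Schneider (2022) count the large errors under corrupted comparisons, using a weighted median which takes time exponential in $k$. Our upper bound for unrestricted procedures is a simple adaptation of their method.

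Our recursion has the form (1.2), but the setting is perturbed at random, $h(s)=(U(s)'DU(s))^{-1/2}$, and $D$ is learned from the response to the perturbation. Perturbing the setting to learn a gain goes back to Venter (1967). Closer relatives are the second-order bandit method of Lattimore and György (2023) and the noiseless search method of Cosson et al. (2026), which also combines a random perturbation with signed rank-one updates. What permits the use of (1.1) alone is the exact factorization (4.2).

The lower bound uses the idea of turning instances of learning with errors into high-frequency periodic signals. For this idea see Bruna et al. (2021), Song, Zadik and Bruna (2021), and Gupte, Vafa and Vaikuntanathan (2022). Diakonikolas et al. (2022) used it for halfspaces with Massart noise. Those results concern passive samples. Here the reduction must answer any setting chosen after the covariate is seen, must make every setting costly, and must lose nothing in the exponent.

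Section 2 gives the assumptions and Section 3 the results. The proofs are in Sections 4 to 6.

## 2. Assumptions, definitions, and notation.

A prime denotes transposition, $\|\cdot\|$ is the Euclidean norm, and $\chi$ denotes an indicator. For $B>0$, $[y]_B$ is the point of $[-B,B]$ nearest to $y$. All functions are assumed measurable.

Let $\mathscr F_i\subset\mathscr F_i^*\subset\mathscr F_{i+1}$ be $\sigma$-algebras. Everything that happens before time $i$ is $\mathscr F_i$-measurable, and $s_i$ is $\mathscr F_i^*$-measurable. A *procedure* is given $n$ and $k$. It chooses $x_i$ from $s_i$, $U_i=U(s_i)$, its earlier observations and randomizations, and a fresh randomization independent of $\mathscr F_i^*$. Write $E_i$ for expectation given $\mathscr F_i^*$, and $M_i=M(x_i,s_i)$. Fix $p\ge0$ and $q\ge1$.

ASSUMPTIONS.

A1. $\|U(s)\|\le1$ for all $s$, and $f(s)=\beta'U(s)$ with $\|\beta\|\le1$.

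A2. $(x-f(s))M(x,s)\ge0$ and $|M(x,s)|\le1$ for all $x$ and $s$.

A3. Given $\mathscr F_i^*$ and the randomization at time $i$, the output $Y_i$ has mean $M_i$ and second moment at most $1$.

A4. $|M(x,s)|\le|x-f(s)|^p$ for all $x$ and $s$. If $p=0$ this adds nothing to A2.

A5. $M(x,s)$ is nondecreasing in $x$.

REMARKS. The covariates may depend on the past in any way, and no excitation condition is imposed. Since the time may be included in $s$, the response may vary with time. A5 is used only in Theorem 3.2(ii).

For a tolerance $\varepsilon\ge0$, the *cost* is
$$C_n(\varepsilon)=\sum_{i=1}^n|M_i|^q\,\chi\{|x_i-f(s_i)|>\varepsilon\}.$$
The tolerance allows for a jump at the root when $p=0$. When $p>0$, A4 gives
$$C_n(\varepsilon)\le C_n(0)\le C_n(\varepsilon)+n\varepsilon^{pq}.\tag{2.1}$$

A procedure *attains the exponent* $a$ if there is a constant $c$ such that $EC_n(1/n)\le ck^cn^a$ for all $n$ and $k$ and all problems satisfying A1–A4. It is *polynomial-time* if it is a randomized algorithm whose running time is polynomial in $n+k$. Real numbers are read and computed to polynomially many binary places. The proofs are written in exact arithmetic, and the effect of rounding is noted in Sections 4 and 5.

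A quantity is *negligible* if it is $O(m^{-c})$ for every $c$ as $m\to\infty$. The last assumption concerns computation only.

A6 (hardness of learning with errors). For every $c>0$ there are an efficiently computable, polynomially bounded integer $Q=Q(m)\ge m^c$, laws for a vector $\theta\in\{-1,0,1\}^m$, and laws for an error $e\in[-m^{-c},m^{-c}]$, such that every randomized algorithm running in time polynomial in $m$ has negligible advantage in distinguishing the following two sources of pairs $(a,y)$. In both, $a$ is uniform on $\{0,1/Q,\dots,(Q-1)/Q\}^m$.

(i) $\theta$ is drawn once, and $y=\theta'a+e\pmod 1$, with $a$ and $e$ drawn independently for each pair.

(ii) The pairs are independent, and $y$ is uniform on $[0,1)$ and independent of $a$.

REMARK. This is the usual decision problem with a polynomial modulus and a short secret. By the reductions of Regev (2009) and Micciancio (2018), A6 holds if the shortest independent vectors problem for lattices is hard for quantum algorithms to approximate, in the worst case, within every polynomial factor. See also Brakerski et al. (2013). We use A6 only as stated.

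## 3. The optimal exponents.

Define
$$\nu=\max\{0,\,1-p(q-1)\},\qquad \kappa=\frac12+\frac{\nu}{2p+4}.$$

THEOREM 3.1. *Consider the problems satisfying* A1–A4.

(i) *The infimum of the exponents attained by arbitrary procedures is $1/2$.*

(ii) *The infimum of the exponents attained by polynomial-time procedures is at most $\kappa$. If* A6 *holds, it equals $\kappa$.*

This follows from three more precise theorems. The first concerns the following procedure, which does not depend on $p$ or $q$.

*The recursion.* Given $0<\varepsilon\le1$, put
$$\ell=\log 3n,\quad L=k\log(3n/\varepsilon^2),\quad \rho=\frac1{8L},\quad \lambda=\frac1{25(n\ell)^{1/2}},\quad B=(n/\ell)^{1/2}.$$
Start from $\beta_1=0$ and $D_1=4I$. At time $i$ compute $\tau_i=(U_i'D_iU_i)^{1/2}$.

If $\tau_i\le\varepsilon$, take $x_i=\beta_i'U_i$, put $Z_i=0$, and leave $\beta_i$ and $D_i$ unchanged.

Otherwise call time $i$ *active*. Draw $\xi_i$ uniformly from $[-1,1]$ and take
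$$x_i=\beta_i'U_i+\rho\tau_i\xi_i.$$
Let $\tilde Y_i=Y_i$ if $|x_i|\le2$, and $\tilde Y_i=\operatorname{sgn}x_i$ if $|x_i|>2$. With $Z_i=\lambda[\tilde Y_i]_B$ and $a_i=2\xi_i/(2-\rho\xi_i^2)$, put
$$D_{i+1}=D_i-\frac{a_iZ_i}{1+a_iZ_i}\,\frac{D_iU_iU_i'D_i}{\tau_i^2},\qquad \beta_{i+1}=\beta_i-\frac{Z_i}{\tau_i}D_{i+1}U_i.\tag{3.1}$$
Each step takes $O(k^2)$ operations.

THEOREM 3.2. *Suppose* A1–A3 *hold and the recursion is used.*

(i) *Under* A4, $\;EC_n(\varepsilon)\le4002\,L\,\ell^{1/2}n^{\kappa}$.

(ii) *Under* A5, $\;EC_n(\varepsilon)\le300\,L\,\ell^{1/2}n^{1/2}$.

THEOREM 3.3. *Suppose* A6 *holds and $p(q-1)<1$. Fix $\eta>0$ and a polynomial-time procedure. For infinitely many $n$ there is a problem satisfying* A1–A4, *with $k\le n^\eta$, for which*
$$EC_n(1/n)\ge n^{\kappa-\eta}.$$
*In this problem the $s_i$ are independent and uniform on a cube, the entries of $U$ are scaled monomials, $Y_i=\pm1$, and $\inf\{|M(x,s)|:|x-f(s)|\ge t\}>0$ for every $t>0$. The same statement holds with $n|M_n|^q$ in place of $C_n(1/n)$.*

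THEOREM 3.4. *Let $0<\varepsilon<1$.*

(i) *There is a procedure for which* A1–A3 *imply $EC_n(\varepsilon)\le(6kn\log(7/\varepsilon))^{1/2}$.*

(ii) *For every procedure and every $n$ there is a problem satisfying* A1–A5, *with $k=1$ and independent, identically distributed covariates, for which $EC_n(\varepsilon)\ge n^{1/2}/32$.*

PROOF OF THEOREM 3.1. Part (i) follows from Theorem 3.4. By Theorem 3.2 with $\varepsilon=1/n$, the recursion attains every exponent above $\kappa$. If $\nu=0$, the matching lower bound is part (i). If $\nu>0$, suppose that a polynomial-time procedure attains $a<\kappa$ with constant $c$. Theorem 3.3 gives $n^{\kappa-\eta}\le cn^{a+c\eta}$ for infinitely many $n$, which is false for small $\eta$. □

REMARKS. If $p>0$, the same exponents hold for the cost $C_n(0)$. To see this, take $\varepsilon$ to be a suitable negative power of $n$ in the upper bounds and use (2.1).

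The last sentence of Theorem 3.3 concerns estimation. Even if the first $n-1$ settings are free experiments, no polynomial-time method can turn them into a rule which does substantially better at the next covariate.

The gap requires $k$ to grow, though an arbitrarily small power of $n$ is enough. For fixed $k$, the procedure of Theorem 3.4 takes time polynomial in $n$. We do not claim that the factor $k$ or the logarithms in Theorem 3.2 are best possible.

## 4. Analysis of the recursion.

Let $\tilde M(x,s)$ equal $M(x,s)$ if $|x|\le2$ and $\operatorname{sgn}x$ otherwise. Since $|f|\le1$, the function $\tilde M$ inherits A2, A4 and A5 from $M$, and $|M|\le|\tilde M|$. Also A3 holds for $\tilde Y_i$ and $\tilde M_i=\tilde M(x_i,s_i)$. Since $\ell\ge1$ and $L\ge1$,
$$\rho\le1/8,\qquad |a_i|\le16/15,\qquad |Z_i|\le1/(25\ell).$$

Put $P_i=D_i^{-1}$ and, at active times, $u_i=U_i/\tau_i$. Then $u_i'D_iu_i=1$, and the Sherman–Morrison formula gives
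$$P_{i+1}=P_i+a_iZ_iu_iu_i',\qquad \det P_{i+1}=(1+a_iZ_i)\det P_i.$$
These matrices are positive definite because $1+a_iZ_i>0$. Since $\|u_i\|\le1/\varepsilon$ and $4|a_iZ_i|\le1$,
$$\log\det(4P_i)\le k\log(1+n/\varepsilon^2)\le L,\qquad i\le n+1.\tag{4.1}$$
Define
$$V_i=(\beta_i-\beta)'P_i(\beta_i-\beta),\qquad \Phi_i=V_i-2\rho\log\det(4P_i).$$

LEMMA 4.1. *If time $i$ is active and $V_i\le1$, then*
$$\Phi_{i+1}-\Phi_i\le-Z_ig_i+2Z_i^2,$$
*where $g_i$ is determined by $\mathscr F_i^*$ and $\xi_i$, $|g_i|\le4$, and*
$$\tilde M_ig_i\ge\tfrac45|\tilde M_i|\,|x_i-f(s_i)|/\tau_i.$$

PROOF. Omit the subscript $i$, and put $z=u'(\beta_i-\beta)$ and $\zeta=\rho\xi$. Then $z^2\le V_i\le1$ by the Cauchy–Schwarz inequality, and $x-f(s)=\tau(z+\zeta)$. Since $u'D_{i+1}u=1/(1+aZ)$, (3.1) gives
$$V_{i+1}-V_i=Z(az^2-2z)+Z^2/(1+aZ).$$
Using $\log(1+y)\ge y-y^2$ for $|y|\le1/2$, we obtain
$$\Phi_{i+1}-\Phi_i\le Z(az^2-2z-2\rho a)+2Z^2.$$
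The definition of $a$ says that $a\zeta^2+2\zeta=2\rho a$. Therefore
$$az^2-2z-2\rho a=-(z+\zeta)\{2-a(z-\zeta)\}.\tag{4.2}$$
Call the right side $-g_i$. As $|a(z-\zeta)|\le\frac{16}{15}\cdot\frac98=\frac65$, the factor in braces lies in $[\frac45,\frac{16}5]$. Hence $|g_i|\le\frac98\cdot\frac{16}5<4$. The last assertion follows from the sign condition. □

LEMMA 4.2. *Let $g_i$ be determined by $\mathscr F_i^*$ and $\xi_i$, with $|g_i|\le4$ and $g_i=0$ at inactive times. With probability at least $1-1/(3n)$,*
$$\sum_{i\le j}\{-Z_ig_i+2Z_i^2+\lambda E_i(\tilde M_ig_i)\}\le\tfrac12\qquad\text{for all } j\le n.$$

PROOF. Let $X_i=-Z_ig_i+2Z_i^2$. Then $|X_i|\le4.1|Z_i|$, so $4\ell|X_i|\le1$ and $E_iX_i^2\le17\lambda^2$. Since $e^y\le1+y+y^2$ for $|y|\le1$, the sequence
$$\exp\Big\{4\ell\sum_{i\le j}(X_i-E_iX_i)-17(4\ell\lambda)^2j\Big\}$$
is a supermartingale. By the maximal inequality, except with probability $e^{-\ell}=1/(3n)$,
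$$\sum_{i\le j}(X_i-E_iX_i)\le\tfrac14+\tfrac{68}{625}\qquad\text{for all }j\le n.$$
Since $|y-[y]_B|\le y^2/(4B)$, we also have
$$E_iX_i+\lambda E_i(\tilde M_ig_i)\le\lambda/B+2\lambda^2\le n^{-1}\big(\tfrac1{25}+\tfrac2{625}\big).$$
The four fractions add to less than $0.41$. □

PROOF OF THEOREM 3.2. Take $g_i$ from Lemma 4.1 when that lemma applies, and $g_i=0$ otherwise. Work on the event of Lemma 4.2. We have $\Phi_1=V_1\le1/4$. If $V_1,\dots,V_j\le1$, the two lemmas and (4.1) give
$$V_{j+1}+\lambda\sum_{i\le j}E_i(\tilde M_ig_i)\le\tfrac14+2\rho L+\tfrac12=1.$$
The terms of the sum are nonnegative. By induction, this inequality holds for all $j\le n$, and every $V_i$ is at most $1$.

Inactive times therefore cost nothing, since there $|x_i-f(s_i)|\le\tau_iV_i^{1/2}\le\varepsilon$. At active times put
$$r_i=\rho\tau_i,\qquad v_i=|x_i-f(s_i)|/r_i,\qquad G_i=E_i(|\tilde M_i|v_i).$$
All remaining sums in this proof are over active times. By Lemma 4.1,
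$$\sum G_i\le\frac5{4\rho\lambda}=250L(n\ell)^{1/2}.\tag{4.3}$$
Given $\mathscr F_i^*$, the setting $x_i$ is uniform on an interval of length $2r_i$. Thus
$$E_i\chi\{v_i\le t\}\le t,\qquad t>0.\tag{4.4}$$

(i) We claim that for $0<w\le1$,
$$E_i|\tilde M_i|^q\le w^{pq+1}+16w^{-\nu}G_i.\tag{4.5}$$
If $r_i>4$, then $|x_i|>2$ has conditional probability at least $1/2$. By (4.4), the event that $|\tilde M_i|=1$ and $v_i>1/4$ then has conditional probability at least $1/4$. So $G_i\ge1/16$, and (4.5) holds.

If $r_i\le4$, then $|\tilde M_i|\le\min\{1,(4v_i)^p\}$. By (4.4), the event $4v_i\le w$ contributes at most $w^{pq+1}$. On its complement,
$$|\tilde M_i|^{q-1}\le\min\{1,(4v_i)^{p(q-1)}\}\le(4v_i)^{1-\nu}\le4v_iw^{-\nu}.$$
This proves (4.5).

Take $w=n^{-1/(2p+4)}$. Then
$$nw^{pq+1}=n^{1/2}w^{p(q-1)-1}\le n^{1/2}w^{-\nu}=n^\kappa.$$
By (4.3) and (4.5), the conditional expected costs sum to at most $(1+4000L\ell^{1/2})n^\kappa$ on our event. On its complement they sum to at most $n$. Taking expectations proves (i).

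(ii) Regard $\tilde M_i$ as a nondecreasing function of $\xi=\xi_i$. Up to a null set, each nonempty level set $\{\tilde M_i>y\}$, $y>0$, is an interval $(c,1]$. On it $v_i\ge\xi-c$, by the sign condition. The average of $(\xi-c)+\xi$ over this interval is $1$. Integrating over $y$, and treating the negative part symmetrically, gives
$$E_i|\tilde M_i|\le G_i+E_i(\tilde M_i\xi_i)\le G_i+E_i(\tilde M_ia_i).$$
The second inequality holds because $\tilde M_i$ is nondecreasing in $\xi_i$, while $a_i-\xi_i$ is odd and has the sign of $\xi_i$.

Apply Lemma 4.2 again, with $g_i=a_i$ at active times. Except with probability $1/(3n)$,
$$\lambda\sum E_i(\tilde M_ia_i)\le\tfrac12+\sum(a_iZ_i-2Z_i^2)\le\tfrac12+\log\det(4P_{n+1})\le\tfrac32L.$$
Together with (4.3), this gives $\sum E_i|\tilde M_i|\le288L(n\ell)^{1/2}$ except with probability $2/(3n)$. Since $|M_i|^q\le|\tilde M_i|$, part (ii) follows. □

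REMARK. The eigenvalues of $D_i$ lie between $e^{-O(n)}$ and $e^{O(n)}$. For $\varepsilon$ a negative power of $n$, rounding to polynomially many places therefore changes each one-step inequality by an exponentially small amount. The margin between $0.41$ and $1/2$ in Lemma 4.2 preserves the induction.

## 5. The lower bound for polynomial-time procedures.

This section proves Theorem 3.3. The construction uses a response of height about $w^p$, confined to distances of order $w$ from the root. Such a response costs about $w^{pq+1}$ per step. Its positive and negative parts nearly cancel, so its low frequencies have size about $w^{p+2}$. These cannot be detected when $w^{p+2}$ is smaller than $n^{-1/2}$. The high frequencies will be generated from the pairs in A6.

*Parameters.* Fix a large integer $d$. For an integer $m$, which will tend to infinity, put
$$R=m^d,\qquad J=m^{d+1},\qquad N=2mJ,\qquad w=m^{-d^2},$$
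$$\alpha=\lceil p(d^2+d+1)\rceil+1,\qquad A=m^{-\alpha},\qquad n=m^{2(\alpha+2d^2-3d-8)}.$$
For $d$ and $m$ large,
$$4w\le2/N^2,\qquad \frac{w}{4R}\ge m^{-d^2-d-1}>\frac1n,\qquad 4Aw^2N^3=\frac{32}{m^2n^{1/2}}.\tag{5.1}$$
Use A6 with $c$ so large that $m^{1-c}\le1/n$. Since $n$ is a fixed power of $m$, the given procedure will run in time polynomial in $m$.

*The root.* Let the $s_i$ be independent and uniform on $S=[0,1)^m$. Let $\theta$ be as in A6, and let $\phi$ be independent of $\theta$ and uniform on $[0,2\pi)$. Define
$$t(s)=\phi+2\pi\theta's/J,\qquad F(s)=\sum_{r=0}^d\frac{\cos^{(r)}(\phi)}{r!}(2\pi\theta's/J)^r.$$
For large $m$, Taylor's theorem gives
$$|F(s)-\cos t(s)|\le(2\pi m^{-d})^{d+1}\le w/2.\tag{5.2}$$
The absolute values of the coefficients of the polynomial $F$ sum to at most $\exp(2\pi m/J)\le2$. Let $U(s)$ list the monomials of degree at most $d$, each divided by $R$, and let $f=F/(2R)$. Then $k\le m^d$ for large $m$, and A1 holds.

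*The response.* To each real $X$ attach angles $t_l=t_l(X)$ and weights $c_l=c_l(X)$ as follows.

(a) If $|X|\le1-2w$, take the two angles $\pm\arccos(X-2w)$, each with weight $1/4$, and the two angles $\pm\arccos(X+2w)$, each with weight $-1/4$.

(b) If $|X|>1-2w$, take the $N$ angles $\pi(2l+1)/N$, $0\le l<N$, each with weight $(\operatorname{sgn}X)/N$.

In both cases $\sum|c_l|=1$ and $|c_l|\ge1/N$, and the configuration is symmetric under $t\mapsto-t$ modulo $2\pi$. Moreover,
$$(\operatorname{sgn}c_l)(X-\cos t_l)\ge2w.\tag{5.3}$$
In case (b) this holds because $N$ is even, so that $|\cos t_l|\le\cos(\pi/N)\le1-2/N^2\le1-4w$.

Let $\Lambda$ be the $2\pi$-periodic function equal to $\max(0,1-|t|/w)$ on $[-\pi,\pi]$. Define
$$\Psi(X,t)=A\sum_lc_l\Lambda(t-t_l),$$
$$M(x,s)=\Psi(2Rx,t(s))+n^{-1}\operatorname{sgn}(x-f(s))\min\{1,|x-f(s)|^p\}.\tag{5.4}$$
The second term serves only to make the sign condition strict. The output $Y_i$ is $\pm1$ with mean $M_i$.

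LEMMA 5.1. *For every $\theta$ and $\phi$, this problem satisfies* A1–A4, *and $|M|\le1/2$. Where $\Psi(2Rx,t(s))\ne0$, we have $|x-f(s)|>1/n$ and $|M(x,s)|\ge|\Psi(2Rx,t(s))|$.*

PROOF. If $\Lambda(t-t_l)>0$, then $|\cos t-\cos t_l|<w$. By (5.3),
$$(\operatorname{sgn}c_l)(X-\cos t)\ge w.\tag{5.5}$$
So all nonzero terms of $\Psi(X,t)$ have the sign of $X-\cos t$. Take $X=2Rx$ and $t=t(s)$. By (5.2), a nonzero $\Psi$ has the sign of $x-f(s)$, and then $|x-f(s)|\ge w/(4R)$. By (5.1) and the choice of $\alpha$, at such points
$$|\Psi|\le A\le m^{-1}\min\{1,|x-f(s)|^p\}.$$
The assertions follow. □

The Fourier series of $\Lambda$ is
$$\Lambda(t)=\sum_{j\in\mathbb Z}b_j\cos jt,\qquad b_j=\frac w{2\pi}\Big(\frac{\sin(jw/2)}{jw/2}\Big)^2,\qquad b_0=\frac w{2\pi}.$$
Since $\Lambda(0)=1$, the $b_j$ form a probability distribution. By the symmetry of the angles,
$$\Psi(X,t)=A\sum_jb_j\sigma_j(X)\cos jt,\qquad \sigma_j(X)=\sum_lc_l\cos jt_l\in[-1,1].\tag{5.6}$$

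Let $0<|j|<N$. In case (b), $\sigma_j(X)=0$. In case (a),
$$\sigma_j(X)=\tfrac12\{T_{|j|}(X-2w)-T_{|j|}(X+2w)\},$$
where $T_{|j|}$ is the Chebyshev polynomial. Its derivative is bounded by $j^2$ on $[-1,1]$, so $|\sigma_j(X)|\le2wj^2$. In both cases,
$$A\sum_{0<|j|<N}b_j|\sigma_j(X)|\le4Aw^2N^3.\tag{5.7}$$

*The simulation.* We now imitate this problem using $\phi$ and a source of pairs $(a,y)$, without knowledge of $\theta$. At each time, draw a fresh $j$ from the distribution $(b_j)$. The procedure is not shown $j$.

If $|j|<N$, draw $s$ uniformly from $S$, present it, and receive a setting $x$. Return an output $\pm1$ whose mean is $A\sigma_0(2Rx)$ if $j=0$, and $0$ otherwise.

If $|j|\ge N$, put $\omega=|j|/J$, so that $\omega\ge2m$. Take a pair $(a,y)$. Add to $a$ an independent vector uniform on $[0,1/Q)^m$, obtaining a vector $\bar a$ uniform on $S$. Draw $z$ uniformly from $\{0,\dots,\lceil\omega\rceil-1\}^m$ and put
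$$s=(\bar a+z)/\omega.$$
This vector is uniform on $[0,\lceil\omega\rceil/\omega)^m$. It lies in $S$ with probability at least $(1+1/(2m))^{-m}>1/2$. Repeat with fresh pairs until it does. Present $s$, receive $x$, and return an output $\pm1$ with mean
$$A\sigma_j(2Rx)\cos(|j|\phi+2\pi y).\tag{5.8}$$

Stopping after $m$ repetitions, and computing to polynomially many places, changes the distributions negligibly. So the simulation takes time polynomial in $m$.

Write $E$ for expectation in the problem (5.4), and $\hat E$ for expectation in the simulation driven by source (i). Both include the average over $\theta$ and $\phi$.

LEMMA 5.2. *Let $W\in[0,1]$ be a function of $\theta$, $\phi$ and $(s_i,x_i,Y_i)_{i\le n}$. For large $m$,*
$$EW\ge\exp(-1)\{\hat EW-\exp(-m^2/32)\}.$$

PROOF. Fix $\theta$ and $\phi$. The draws made at different times are independent, and at each time $s$ is uniform on $S$ and independent of $j$.

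When $|j|\ge N$, the number $y$ differs from $\theta'\bar a$, modulo $1$, by at most $m^{-c}+m/Q\le2/n$. Since $\theta'z$ is an integer,
$$|j|t(s)=|j|\phi+2\pi\theta'(\bar a+z)\equiv|j|\phi+2\pi\theta'\bar a\pmod{2\pi}.$$
So the cosine in (5.8) is within $4\pi/n$ of $\cos jt(s)$.

Let $\hat M_i$ be the conditional mean of the simulated $Y_i$, given everything the procedure has seen and done up to the choice of $x_i$. Under this conditioning $j$ still has law $(b_j)$. By (5.4), (5.6), (5.7) and (5.1),
$$|\hat M_i-M_i|\le4Aw^2N^3+\frac{4\pi+1}n\le\Delta,\qquad\text{where }\Delta=\frac1{mn^{1/2}}.$$

The log likelihood ratio of the simulation with respect to the problem (5.4) is
$$\sum_{i\le n}\log\frac{1+Y_i\hat M_i}{1+Y_iM_i}.$$
Since $|M_i|$ and $|\hat M_i|$ are at most $1/2$, each term is at most $2\Delta$ in absolute value. Under the simulation its conditional mean is at most $(\hat M_i-M_i)^2/(1-M_i^2)\le2\Delta^2$. These means sum to at most $2/m^2\le1/2$. By the Azuma–Hoeffding inequality, the log likelihood ratio exceeds $1$ with probability at most $\exp(-m^2/32)$. Change measure on the complementary event, and average over $\theta$ and $\phi$. □

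It remains to bound the cost in the simulation. A6 cannot be applied to the cost directly, because the cost depends on the unknown $\theta$. The next lemma avoids this by running the procedure twice.

Let $\Lambda^*$ and $b_j^*$ be defined like $\Lambda$ and $b_j$, with $w^*=w/\lceil q\rceil$ in place of $w$. Put
$$H(X,t)=\sum_l|c_l|\Lambda^*(t-t_l)=\sum_jb_j^*\sigma_j^*(X)\cos jt,\qquad \sigma_j^*(X)=\sum_l|c_l|\cos jt_l.$$
Then $0\le H\le1$, $|\sigma_j^*|\le1$ and $\sigma_0^*=1$. By (5.5), $|\Psi|=A\sum|c_l|\Lambda(t-t_l)$. Bernoulli's inequality gives $\Lambda^q\ge\Lambda^*$. Since $q\ge1$ and $|c_l|\ge1/N$,
$$|\Psi(X,t)|^q\ge A^q\sum_l|c_l|^q\Lambda(t-t_l)^q\ge A^qN^{1-q}H(X,t).\tag{5.9}$$

LEMMA 5.3. *Let the index $I$ be either equal to $n$, or uniform on $\{1,\dots,n\}$ and independent of everything else. Under* A6,
$$\hat EH(2Rx_I,t(s_I))-\frac{w^*}{2\pi}$$
*is negligible.*

PROOF. Draw $h$ independently from $(b_j^*)$, and define a vector in the unit disk by
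$$\zeta=\chi\{h\ne0\}\,\sigma_h^*(2Rx_I)\,(\cos h\phi,\ \sin h\phi)'.$$
The difference in the lemma equals
$$\hat E\big[\chi\{h\ne0\}\sigma_h^*(2Rx_I)\cos ht(s_I)\big]=\hat E(\zeta'u),$$
where $u=(\cos(2\pi h\theta's_I/J),-\sin(2\pi h\theta's_I/J))'$. This is a unit vector determined by $\mathscr H=\sigma(\theta,I,h,s_I)$. Hence
$$|\hat E(\zeta'u)|^2\le\hat E\big\|\hat E(\zeta\mid\mathscr H)\big\|^2.\tag{5.10}$$

Consider the following test. Draw $I$, $h$, and a point $s^*$ uniform on $S$. Run the simulation twice for $I-1$ steps, using independent phases $\phi_1,\phi_2$, independent randomizations, and separate pairs from the source. In both runs present $s^*$ as the $I$th covariate and record the setting. Compute the corresponding vectors $\zeta_1,\zeta_2$, and accept with probability $(1+\zeta_1'\zeta_2)/2$. The test takes polynomial time and does not use $\theta$.

With source (i), given $(\theta,I,h,s^*)$, the vectors $\zeta_1$ and $\zeta_2$ are independent, and each has the conditional law of $\zeta$ given $\mathscr H$. This is because $s_I$ is uniform and independent of $\theta$, $\phi$ and the first $I-1$ steps. So the mean of $\zeta_1'\zeta_2$ is the right side of (5.10).

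With source (ii), each $y$ used in (5.8) is uniform and independent of $j$, $s$, $\phi$ and the past, since the repetitions do not depend on $y$. Adding $|j|\phi$ to the uniform angle $2\pi y$ does not change its law. Thus, in each run, everything the procedure sees is independent of that run's phase. For $h\ne0$ the vector $(\cos h\phi,\sin h\phi)'$ has mean zero. Given $(I,h,s^*)$, the vectors $\zeta_1$ and $\zeta_2$ are therefore independent with mean zero, and $\zeta_1'\zeta_2$ has mean zero.

The advantage of the test is thus half the right side of (5.10). By A6 it is negligible. □

PROOF OF THEOREM 3.3. The number $w^*$ is a constant times a fixed power of $m$. So Lemmas 5.1 to 5.3 and (5.9) give, for all large $m$,
$$E\big[|M_I|^q\chi\{|x_I-f(s_I)|>1/n\}\big]\ge\frac{A^qN^{1-q}w}{20\lceil q\rceil}.\tag{5.11}$$
Since the left side is an average over $\theta$ and $\phi$, the inequality holds for some fixed $\theta$ and $\phi$.

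As $m\to\infty$ with $d$ fixed, the logarithm of the right side of (5.11), divided by $\log n$, tends to
$$-\frac{q\alpha+(q-1)(d+2)+d^2}{2(\alpha+2d^2-3d-8)}.$$
Because $\alpha=pd^2+O(d)$, this tends to $-(pq+1)/(2p+4)=\kappa-1$ as $d\to\infty$. Also $\log k/\log n=O(1/d)$. Fix $d$ large enough. Then, for all large $m$, we have $k\le n^\eta$, and the right side of (5.11) is at least $n^{\kappa-1-\eta}$. A uniform $I$ gives the assertion about $C_n(1/n)$, and $I=n$ gives the assertion about $M_n$. □

## 6. Procedures with unlimited computing time.

PROOF OF THEOREM 3.4. (i) Let $\Gamma$ be an $\varepsilon/3$-net of the unit ball of $R^k$, contained in the ball, with $|\Gamma|\le(7/\varepsilon)^k$. Let $\psi$ be the odd continuous function which is $0$ on $[0,\varepsilon/3]$, is $1$ on $[2\varepsilon/3,\infty)$, and is linear in between. Start with weights $W_1(\gamma)=1$, $\gamma\in\Gamma$. Let $x_i$ be the least solution in $[-1,1]$ of
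$$\sum_\gamma W_i(\gamma)\psi(x-\gamma'U_i)=0.$$
A solution exists by the intermediate value theorem. For a constant $\mu>0$, put
$$W_{i+1}(\gamma)=W_i(\gamma)\{1+[\mu Y_i]_{1/2}\,\psi(x_i-\gamma'U_i)\}.$$
The weights stay positive, and their sum stays equal to $|\Gamma|$.

Choose $\gamma\in\Gamma$ within $\varepsilon/3$ of $\beta$, and put $\psi_i=\psi(x_i-\gamma'U_i)$. By A2,
$$M_i\psi_i\ge|M_i|^q\chi\{|x_i-f(s_i)|>\varepsilon\}.$$
The inequalities $|y-[y]_{1/2}|\le y^2/2$ and, for $|y|\le1/2$, $\log(1+y)\ge y-y^2$ give
$$\log|\Gamma|\ge\log W_{n+1}(\gamma)\ge\sum_{i\le n}\big(\mu Y_i\psi_i-\tfrac32\mu^2Y_i^2\big).$$
So $EC_n(\varepsilon)\le\mu^{-1}k\log(7/\varepsilon)+\frac32\mu n$. Minimizing over $\mu$ proves (i).

(ii) Let the $s_i$ be independent and uniform on $\{1,\dots,n^2\}$. Let $U=1$, and let $\beta=\pm1$ with equal probabilities. Let $K(s)$, $1\le s\le n^2$, be independent indicators with mean $\delta=1/(4n^{1/2})$. Put
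$$M(x,s)=K(s)\operatorname{sgn}(x-\beta)\chi\{|x-\beta|\ge1\},$$
and let the outputs be $\pm1$. For each $\beta$ and $K$, A1–A5 hold.

With probability at least $1/2$, the covariates $s_1,\dots,s_n$ are distinct. Condition on such a sequence. Then $K(s_i)$ is independent of $\beta$, $x_i$ and the earlier observations. Given these, $Y_i$ has mean in $[-\delta,\delta]$. The Kullback–Leibler divergence between the laws of the observations under $\beta=1$ and $\beta=-1$ is therefore at most $4n\delta^2/(1-\delta^2)\le4/15$. By Pinsker's inequality,
$$P(x_i\le0\mid\beta=1)+P(x_i>0\mid\beta=-1)\ge\tfrac12.$$
Hence $|x_i-\beta|\ge1$ with probability at least $1/4$, and each step has expected cost at least $\delta/4$. Removing the conditioning, the cost averaged over $\beta$ and $K$ is at least $n\delta/8=n^{1/2}/32$. Some fixed $\beta$ and $K$ give at least this cost. □

## REFERENCES

BRAKERSKI, Z., LANGLOIS, A., PEIKERT, C., REGEV, O., and STEHLÉ, D. (2013). Classical hardness of learning with errors. *Proc. 45th ACM Symp. Theory of Computing.*

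BRUNA, J., REGEV, O., SONG, M. J., and TANG, Y. (2021). Continuous LWE. *Proc. 53rd ACM Symp. Theory of Computing.*

COSSON, R., FUSCO, F., GUPTA, A., LEONARDI, S., PAES LEME, R., and RUSSO, M. (2026). Contextual search and bilateral trade with a trace-square-root potential. arXiv:2611.09615.

DIAKONIKOLAS, I., KANE, D. M., MANURANGSI, P., and REN, L. (2022). Cryptographic hardness of learning halfspaces with Massart noise. *Adv. Neural Inform. Process. Systems* **35**.

GUPTE, A., VAFA, N., and VAIKUNTANATHAN, V. (2022). Continuous LWE is as hard as LWE & applications to learning Gaussian mixtures. *Proc. 63rd IEEE Symp. Foundations of Computer Science.*

LAI, T. L., and ROBBINS, H. (1979). Adaptive design and stochastic approximation. *Ann. Statist.* **7** 1196–1221.

LATTIMORE, T., and GYÖRGY, A. (2023). A second-order method for stochastic bandit convex optimisation. *Proc. 36th Conf. Learning Theory.*

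LIU, A., PAES LEME, R., and SCHNEIDER, J. (2021). Optimal contextual pricing and extensions. *Proc. ACM–SIAM Symp. Discrete Algorithms.* arXiv:2003.01703.

MICCIANCIO, D. (2018). On the hardness of learning with errors with binary secrets. *Theory of Computing* **14**, no. 13.

PAES LEME, R., PODIMATA, C., and SCHNEIDER, J. (2022). Density-based algorithms for corruption-robust contextual search and convex optimization. arXiv:2206.07528.

REGEV, O. (2009). On lattices, learning with errors, random linear codes, and cryptography. *J. ACM* **56**, no. 6.

ROBBINS, H., and MONRO, S. (1951). A stochastic approximation method. *Ann. Math. Statist.* **22** 400–407.

RUPPERT, D. (1979). A new dynamic stochastic approximation procedure. *Ann. Statist.* **7** 1179–1195.

RUPPERT, D. (1981). Stochastic approximation of an implicitly defined function. *Ann. Statist.* **9** 555–566.

SAKAUE, S. (2026). Minimax-optimal small-loss regret in online convex optimization and applications to contextual search and online inverse optimization. arXiv:2611.27572.

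SONG, M. J., ZADIK, I., and BRUNA, J. (2021). On the cryptographic hardness of learning single periodic neurons. *Adv. Neural Inform. Process. Systems* **34**.

VENTER, J. H. (1967). An extension of the Robbins-Monro procedure. *Ann. Math. Statist.* **38** 181–190.
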